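# Locally checkable conditions for Nash equilibrium seeking: a dichotomy for shift-invariant tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-diagonal dominance guarantees distributed convergence to a Nash equilibrium (NE), and each agent can check it from its own data. We ask which other conditions of this kind exist. We consider games with compact convex action sets and $C^2$ costs with positive definite own Hessian, and a test that every agent applies to its own cost and action set. The test is arbitrary, except that it is invariant under shifts, linear cost terms and dilations of the action set, its action sets are generated by polytopes and their faces, and it accepts the average of two rivals in place of one. We prove a dichotomy. Either the action spaces split into layers, on each of which the test implies diagonal dominance in some norm or supermodularity for some cone, or approximating a NE of the games that pass is PPAD-hard at constant accuracy. In the first case, an averaged best-response scheme computes approximate equilibria over every strongly connected digraph with row-stochastic weights. For deterministic algorithms that communicate along interaction links, the number of rounds can be independent of the number of agents exactly when all layers are dominant. We also show that relaxing the dominance inequality by any constant factor makes the problem PPAD-hard.

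## I. Introduction

A convergence theorem for distributed NE seeking helps a network of agents only if they can tell whether its hypotheses hold. Most results for the partial-decision information scenario assume that the pseudo-gradient is monotone [2], [3]. This is a joint property of all the cost functions, which no single agent knows.

Nguyen, Bianchi, Dörfler, Nguyen and Nedić [1] raised this objection. They replaced monotonicity with the inequality
$$\mu_i\ \ge\ \textstyle\sum_{j\ne i}\ell_{i,j}, \tag{1}$$
where $\mu_i$ is the strong convexity modulus of agent $i$ and $\ell_{i,j}$ is the Lipschitz constant of its gradient in the action of agent $j$. Each agent checks (1) alone. If all succeed, averaged gradient play converges over any strongly connected digraph. Related dominance conditions appear in [4]–[6]. Supermodularity [7] is a second condition that agents can check alone. The natural question is whether there is a third.

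Classifications of tractable cases are known for discrete problems: Boolean constraints [8], stable configurations of Boolean networks [9], pure equilibria of public goods games [10], and graphical games on restricted graphs [11]. Particular network games with continuous actions are known to be PPAD-hard [10], [12]. The closest characterization of dominance is due to Ruozzi and Tatikonda [13]: a symmetric matrix with positive diagonal is scaled diagonally dominant exactly when all its graph covers are positive definite. None of these results classifies local conditions for convex games.

**Contributions.** We study games with compact convex action sets and $C^2$ costs with positive definite own Hessian. A local test is any set of pairs (cost, action set) with the closure properties of Section II-C. Every test determines finitely many *layers* of the action spaces. Theorem 1 proves the following.

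- If each layer is dominant or supermodular, approximate equilibria are computed with polynomially many best responses. The scheme also runs over every strongly connected digraph.
- If some layer is not dominant, every deterministic algorithm that communicates along interaction links needs a number of rounds linear in the number of agents.
- If some layer is neither, and the test accepts averages of rivals, the problem is PPAD-hard for a fixed accuracy and a fixed finite set of agent types.

The first statement adapts the arguments of [1] and [7]. The main contribution is the converse, which holds in every dimension and does not refer to any particular algorithm. For tests that ignore action sets, Section IV gives the conditions explicitly and extends the result to anonymous verification protocols, under connectivity and nondegeneracy assumptions.

Three ideas in the proofs are borrowed. Building a norm from a bounded invariant set goes back to Rota and Strang [14], and to Protasov [15] for sums of operators. Encoding logic by thresholds follows [12]. The indistinguishability arguments are standard in distributed computing [16], [17], and such lower bounds have been applied to games in [18].

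**Notations.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$. For a polytope $F$, let $L(F)=\operatorname{span}(F-F)$. Faces are nonempty, and $F$ is a face of itself. A cone is *proper* if it is closed, convex and pointed, and has nonempty interior.

We use two published results.

**Lemma 1** (Krasnoselskii–Mann rate [19]). *Let $g$ be a nonexpansive self-map of a convex set of diameter $R$ in a normed space, and let $\gamma\in(0,1)$. The iterates $z^{k+1}=\gamma z^k+(1-\gamma)g(z^k)$ satisfy $\|z^k-g(z^k)\|\le R/\sqrt{\pi\gamma(1-\gamma)k}$.*

**Lemma 2** (Pure-Circuit [12, Theorem 2.1]). *Consider a finite set of nodes and a set of constraints, each on three distinct nodes $u,v,w$, such that every node is an output of exactly one constraint. It is PPAD-complete to assign values in $\{0,1,\bot\}$ that satisfy all constraints of the following two kinds.*

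- *NOR, with output $w$: if $u=v=0$ then $w=1$; if $u=1$ or $v=1$ then $w=0$.*
- *PURIFY, with outputs $v,w$: at least one output is in $\{0,1\}$; if $u\in\{0,1\}$ then $v=w=u$.*

## II. Problem Formulation

### A. The Game

Fix a finite set of *roles*, such as producer and consumer. An agent of role $r$ acts in $E_r=\mathbb R^{n_r}$. A *family* $C=(C_r)$ consists of one subset of each $E_r$, and operations on families are taken role by role. Little is lost by thinking of a single role.

A *type* of role $r$, with $m\ge0$ rivals of roles $r_1,\dots,r_m$, is a pair $(J,\Omega)$. The set $\Omega\subset E_r$ is nonempty, compact and convex. The cost $J(x,y_1,\dots,y_m)$ is $C^2$ on $E_r\times\prod_jE_{r_j}$. Its *row* at a point is $(H,B)$, where
$$H=\nabla^2_{xx}J,\qquad B=[B_1\ \cdots\ B_m],\qquad B_j=\nabla^2_{xy_j}J,$$
and we require $H\succ0$ at every point. The *best response* is $T(y)=\arg\min_{x\in\Omega}J(x,y)$.

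Suppose that $x,x'$ solve the variational inequalities of two maps $\Psi,\Psi'$ on the same convex set, and that $\Psi$ is $\mu$-strongly monotone there. Adding the two inequalities gives
$$|x-x'|\le|\Psi(x')-\Psi'(x')|/\mu. \tag{2}$$
In particular, $T$ is locally Lipschitz.

A *game* gives each of $N$ agents a type and a list of distinct other agents, of the required roles, as its rivals. An *interaction link* joins each agent to each of its rivals. We write $T_i(x)$ for the best response of agent $i$ to the profile $x$, and $\Delta$ for a bound on the norm of all feasible actions. A NE is a fixed point of $(T_i)_i$, and one exists by Brouwer's theorem.

**Definition 1.** A profile $x$ is an *$\varepsilon$-equilibrium* if $|x_i-T_i(x)|\le\varepsilon$ for all $i$.

For a fixed finite set of types, one round of best responses turns an $\varepsilon$-equilibrium into a feasible $O(\varepsilon)$-equilibrium. By strong convexity, a feasible profile at which no agent can gain more than $\varepsilon^2$ is an $O(\varepsilon)$-equilibrium. Our lower bounds therefore also hold for the payoff notion of approximation.

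### B. The Communication

We treat two scenarios. Each is described by an operator $\mathcal A$ on vectors with $M$ blocks.

Under *direct observation*, agents see the actions of their rivals. Then $M=N$ and $\mathcal A=(T_i)_i$.

Under *partial-decision information*, as in [1], agents communicate over a strongly connected digraph with a row-stochastic weight matrix $W$. Agent $i$ stores $\boldsymbol x_i=(x_{i,j})_j$, where $x_{i,i}=x_i$ and the other blocks are estimates. Then $M=N^2$ and
$$(\mathcal A\boldsymbol x)_{i,j}=\textstyle\sum_kw_{ik}x_{k,j}\quad(j\ne i),\qquad(\mathcal A\boldsymbol x)_{i,i}=T_i\big(\sum_kw_{ik}\boldsymbol x_k\big). \tag{3}$$
Let $h$ be the largest expected hitting time of the Markov chain with transition matrix $W$.

### C. Local Tests

A *test* is a set of types, called *admitted*, with at least one type of each role. A game *passes* if all its types are admitted. We impose no formula on the test, and no computability or uniform bounds.

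**Blanket Assumption 1** (Shift invariance). If $(J,\Omega)$ is admitted, then so is
$$\big(J(x+a,y+b)+c^\top x,\ \ s\Omega+a'\big)$$
for all vectors $a,a',b,c$ and all $s>0$.

**Blanket Assumption 2** (Action sets). If $(J,\Omega)$ is admitted, then $\Omega$ is a Hausdorff limit of polytopes that are admitted with $J$. Every face of a polytope admitted with $J$ is admitted with $J$.

For example, the test may place any condition on the set of rows of $J$, and allow all compact convex sets, or all boxes, or all homothetic copies of the faces of a simplex. The next property is used only for hardness.

**Assumption 1** (Aggregation). An admitted type remains admitted when one argument $y_j$ is replaced by the average of the actions of two rivals of role $r_j$.

Condition (1) and the usual supermodularity condition on boxes have all three properties.

**Definition 2.** A test is *hard* if, for some finite set of admitted types and some constant $\varepsilon>0$, it is PPAD-hard to find an $\varepsilon$-equilibrium of a game built from these types. The input lists the type and the rivals of each agent.

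### D. Dominant and Supermodular Layers

Let $(J,F)$ be admitted, with $F$ a polytope, and let $(H,B)$ be a row of $J$. For any vector $c$, we call
$$g(y)=\arg\min_{x\in F}\ \tfrac12x^\top Hx+x^\top(c+By) \tag{4}$$
a *model response*. It is globally Lipschitz by (2). The associated *slope* is
$$A=[A_1\ \cdots\ A_m]=-UU^\top B, \tag{5}$$
where the columns of $U$ form an $H$-orthonormal basis of $L(F)$. Equivalently, $w=Av$ is the unique vector with
$$w\in L(F),\qquad Hw+Bv\perp L(F). \tag{6}$$

A family of subspaces $V$ is *invariant* if $A_jV_{r_j}\subset V_r$ for all slopes and all $j$. Fix a maximal chain of invariant families
$$0=V^0\subsetneq V^1\subsetneq\dots\subsetneq V^d=E.$$
*Layer* $l$ is the orthogonal complement $Q$ of $V^{l-1}$ in $V^l$. Let $P_l$ be the orthogonal projection onto it. The *layer slopes* $\bar A$ have blocks $\bar A_j=P_lA_j|_{Q_{r_j}}$. By maximality of the chain, the only families of subspaces of $Q$ preserved by all layer slopes are $0$ and $Q$.

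**Definition 3.** A layer is *dominant* if there are norms on the spaces $Q_r$ such that, for all layer slopes and all $v_j\in Q_{r_j}$,
$$\big\|\textstyle\sum_j\bar A_jv_j\big\|\le\max_j\|v_j\|.$$
It is *supermodular* if there are proper cones $K_r$ in the spaces $Q_r$ such that $\bar A_jK_{r_j}\subset K_r$ for all layer slopes and all $j$.

**Remark 1.** Under (1), relation (6) gives $|Av|\le\max_j|v_j|$, so all layers are dominant for the Euclidean norm.

**Remark 2.** Layers of both kinds can occur together. Consider the test generated by boxes in $\mathbb R^2$ and the cost
$$\tfrac12|x|^2-x^\top\begin{bmatrix}-1&0\\5&2\end{bmatrix}y.$$
The first coordinate is a dominant layer that is not supermodular. The second is a supermodular layer that is not dominant.

## III. Distributed Nash Equilibrium Seeking and Its Limits

Suppose that every layer is dominant or supermodular. Algorithm 1 applies the averaged update
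$$z\ \leftarrow\ z+(1-\gamma)P_l(\mathcal Az-z) \tag{7}$$
to one layer at a time, with $P_l$ acting on each block. For a supermodular layer, fix $e_r\in Q_r$ such that $e_r+v\in K_r$ for all $v\in Q_r$ with $|v|\le1$. The layers and the vectors $e_r$ depend only on the test. The constant $\kappa$ is chosen sufficiently large, depending only on the test and on $\gamma$.

> **Algorithm 1: Layered NE seeking**
>
> Choose $\gamma\in(0,1)$ and a tolerance $\rho>0$. Set $z=0$.
>
> **for** $l=d,d-1,\dots,1$:
>
> - If layer $l$ is dominant, apply (7) for $\lceil\kappa\Delta^2/\rho^2\rceil$ rounds.
> - Otherwise, set the layer-$l$ component of each block of role $r$ to $-\Delta e_r$. For $\lceil\kappa M\Delta/\rho\rceil$ rounds, apply (7) only to the blocks $b$ with $|P_l(\mathcal Az-z)_b|>\rho$.
>
> **end for**

A round takes one exchange of messages and one exact best response per agent. Let $\Lambda$ be a common Lipschitz constant of the maps $T_i$, for the norm $\max_j|x_j|$, on a ball containing all the profiles and estimates that occur. A ball of radius $O(\Delta)$ suffices.

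**Theorem 1** (Classification of local tests). *Let a test satisfy Blanket Assumptions 1 and 2.*

*(i) Suppose that every layer is dominant or supermodular, and let $0<\varepsilon\le\Delta$. Under direct observation, Algorithm 1 with $\rho=\varepsilon/d$ finds an $\varepsilon$-equilibrium of every game that passes, in*
$$O\big(\Delta^2/\varepsilon^2+M\Delta/\varepsilon\big)$$
*rounds. The second term is absent if all layers are dominant. Under partial-decision information, the same holds with $\varepsilon/(1+\Lambda h)$ in place of $\varepsilon$ in $\rho$ and in the bound. The implied constants depend only on the test and on $\gamma$.*

*(ii) Suppose that some layer is not dominant. Then there are finitely many admitted types and an $\varepsilon>0$ such that every deterministic algorithm communicating along interaction links needs $\Omega(N)$ rounds, in the worst case, to find an $\varepsilon$-equilibrium of games built from these types. This holds even with two-way links, identifiers and unlimited computation.*

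*(iii) Suppose that some layer is neither dominant nor supermodular, and that Assumption 1 holds. Then the test is hard.*

*Proof.* We first pass from slopes to best responses, which gives (i). We then show that a layer that is not dominant contains thresholds and amplifiers, and we assemble these into games.

**Lemma 3.** *Let $C$ be a family of closed convex sets containing $0$, with $\sum_jA_jC_{r_j}\subset C_r$ for every slope. Let $T$ be the best response of an admitted type, or a model response. Then $T(y+v)-T(y)\in C_r$ whenever $v_j\in C_{r_j}$ for all $j$.*

*Proof.* First let the action set be a polytope. The curve $x(t)=T(y+tv)$ is Lipschitz on $[0,1]$. For each face $F$, let $I_F$ be the set of $t$ for which $x(t)$ is in the relative interior of $F$. These finitely many sets cover $[0,1]$, and each has at most countably many isolated points. So almost every $t$ is a point of differentiability of $x$ and a non-isolated point of some $I_F$.

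On $I_F$ we have $x(t)\in F$ and $\nabla_xJ(x(t),y+tv)\perp L(F)$. Taking difference quotients within $I_F$ shows that $w=\dot x(t)$ satisfies (6). Thus $\dot x(t)=Av\in C_r$, where $A$ is a slope by Blanket Assumption 2. Integration proves the claim. The same argument applies to the quadratic cost in (4).

For a general action set, the best responses on the approximating polytopes converge pointwise to $T$, by compactness and uniqueness of the minimizer. Since $C_r$ is closed, the claim follows. ∎

*Proof of (i).* By Lemma 3 with $C=V^{l-1}$, the vector $P_l\mathcal Az$ depends only on layers $l,\dots,d$ of $z$. Hence the stages after stage $l$ do not change $P_l(\mathcal Az-z)$. During stage $l$ the higher layers are frozen, so $P_l\mathcal Az=S(\xi)$ for a fixed map $S$ of $\xi=P_lz$. We show that every block of $S(\xi)-\xi$ has Euclidean norm at most $\rho$ at the end of the stage.

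Let the layer be dominant. Apply Lemma 3 with $C$ equal to $V^{l-1}$ plus a ball of the layer norm, of any radius. It follows that $S$ is nonexpansive for the maximum of the block norms; in (3) we also use that $W$ is row-stochastic. The convex set where all $|\xi_b|\le\Delta$ contains $0$ and is mapped into itself. Lemma 1 gives the required bound.

Let the layer be supermodular, and order the blocks by $K$. By Lemma 3 with $C=V^{l-1}+K$, the map $S$ preserves order. It maps the bounded order interval $[-\Delta e,\Delta e]$ into itself, so $\xi\le S(\xi)$ initially. An update of any set of blocks produces $\xi'$ with
$$\xi\le\xi'\le S(\xi)\le S(\xi'),$$
so this inequality persists. Since $K_r$ is closed and pointed, there is a linear functional $\lambda_r$ with $\lambda_r(v)\ge|v|$ on $K_r$. Each block update raises $\sum_b\lambda(\xi_b)$ by more than $(1-\gamma)\rho$, and the total increase is at most $2M\Delta\max_r\lambda_r(e_r)$. Within the allotted rounds there is therefore a round without updates. From then on the state is constant and satisfies the bound.

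At termination, every block of $\mathcal Az-z$ has norm at most $d\rho$. This settles direct observation. In (3), fix $j$ and put $\delta_i=|x_{i,j}-x_j|$. Then $\delta_j=0$, and $\delta_i\le d\rho+\sum_kw_{ik}\delta_k$ for $i\ne j$. Iterating until the chain hits $j$ gives $\delta_i\le hd\rho$. Consequently $|x_i-T_i(x)|\le(1+\Lambda h)d\rho$, which proves (i).

For the rest of the proof, fix a layer $Q$ that is not dominant, say layer $l$. Write $V=V^l$ and $P=P_l$. Some layer slope is nonzero, since otherwise the layer would be dominant.

A *gate* is a map $v\mapsto Pg(v)$ on $\prod_jQ_{r_j}$, where $g$ is a model response whose polytope is contained in $V_r$. This containment keeps the higher layers from interfering. A change of variables in (4) shows that $s\,g((\cdot-b)/s)+a$ is a model response with polytope $sF+a$, for any $s>0$. Hence gates can be dilated in this way, and their inputs and outputs can be shifted by vectors of $Q$.

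**Lemma 4** (Gates).

*(a) On any bounded set, each layer slope coincides with some gate.*

*(b) There are nonzero vectors $p\in Q_{r_0}$, for some role $r_0$, and $\varphi=(\varphi_1,\dots,\varphi_m)\in\prod_jQ_{r_j}$ such that, for every $\theta\in\mathbb R$, the following map is a gate:*
$$v\mapsto\operatorname{clip}\big(\theta+\textstyle\sum_j\varphi_j^\top v_j\big)\,p. \tag{8}$$

*Proof.* Fix an admitted cost and one of its rows, and write $A^F$ for the slope of an admitted polytope $F$. Let $F'$ be a facet of $F$. Let $\nu\in L(F)$ be $H$-orthogonal to $L(F')$, with $\nu^\top H\nu=1$. By (5),
$$A^F-A^{F'}=-\nu\nu^\top B. \tag{9}$$
Both slopes map $\prod_jV_{r_j}$ into $V_r$. So either $\nu\in V_r$, or the two slopes agree on $\prod_jV_{r_j}$. Since $F$ is bounded, the vectors $\nu$ of its facets span $L(F)$. We conclude:

$(*)$ if $L(F)\not\subset V_r$, then some facet of $F$ has the same layer slope as $F$.

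By repeated use of $(*)$, every layer slope comes from a polytope with $L(F)\subset V_r$. Translate it so that $0$ is in its relative interior; then $F\subset V_r$. With $c=0$ in (4), we have $g(v)=A^Fv$ whenever $A^Fv\in F$. A large dilation of $F$ proves (a).

For (b), take a polytope with a nonzero layer slope, and let $F$ be a face of least dimension whose layer slope is nonzero. Then $\dim F\ge1$, and $(*)$ gives $L(F)\subset V_r$. All proper faces of $F$ have zero layer slope. By (9), therefore, $\bar A^F=p\varphi^\top$ with $p$ and $\varphi$ nonzero. Again place $0$ in the relative interior of $F$, take $c=0$, and let $\bar g$ be the resulting gate.

The set $O$ of those $v\in\prod_jQ_{r_j}$ for which $A^Fv$ is in the relative interior of $F$ is open and convex, and contains $0$. On $O$ we have $\bar g(v)=(\varphi^\top v)p$. As $\bar g$ is bounded, $\varphi^\top O$ is a bounded interval $(t_0,t_1)$.

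For $v\notin O$, the point $g(v)$ is in the relative interior of a proper face, so it minimizes (4) over the affine hull of that face. The layer slope of that face is zero, so $\bar g(v)$ is a constant determined by the face. Thus $\bar g$ takes finitely many values outside $O$.

By continuity, $\varphi^\top v$ takes finitely many values on the boundary of $O$. For all but finitely many $t\in(t_0,t_1)$, the hyperplane $\varphi^\top v=t$ therefore meets $O$ and misses its boundary, so it lies in $O$. By convexity, $O$ is the slab $t_0<\varphi^\top v<t_1$. The two remaining half-spaces are connected, so $\bar g$ is constant on them, with values $t_0p$ and $t_1p$. A dilation and shifts give (8). ∎

Fix gates of the form (8), with the inputs numbered so that $\varphi_1\ne0$. Let $D$ be the smallest family in $Q$ that contains $0$ in every role, contains $p$, and is closed under the maps $(v_j)_j\mapsto\sum_j\bar A_jv_j$ for all layer slopes. It consists of the signals that linear gates can derive from $p$.

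**Lemma 5** (Amplification). *For every role $r$ and every nonzero $\psi\in Q_r$, the set $\psi^\top D_r$ is unbounded. If the layer is not supermodular, this set is unbounded both above and below.*

*Proof.* Let $C$ be the closed convex hull of $D$. Then $\sum_j\bar A_jC_{r_j}\subset C_r$ for every layer slope. Since $0\in C$, each block separately satisfies $\bar A_jC_{r_j}\subset C_r$. The span of $C$ is thus preserved by the layer slopes. It contains $p$, so it equals $Q$.

Let $K_r=\{v: tv\in C_r\text{ for all }t\ge0\}$ be the recession cone of $C_r$. Then $\bar A_jK_{r_j}\subset K_r$. Hence each of the families of subspaces $K-K$ and $K\cap(-K)$ equals $0$ or $Q$.

Suppose that $K=0$. Then every $C_r$ is compact, and $C_r-C_r$ is the unit ball of a norm on $Q_r$. The inclusion $\sum_j\bar A_j(C_{r_j}-C_{r_j})\subset C_r-C_r$ makes the layer dominant, a contradiction.

So $K-K=Q$. Thus $\psi^\top v\neq0$ for some $v\in K_r$, which proves the first claim. If $K\cap(-K)=0$, the cones $K_r$ are proper and the layer is supermodular. Otherwise $C=K=Q$, which proves the second claim. ∎

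Call a function
$$G(t,t')=\operatorname{clip}(\theta+\alpha t+\beta t')$$
*available* if $\alpha\in\varphi_1^\top D_{r_1}$ and $\beta\in\varphi_2^\top D_{r_2}$, where $\beta=0$ if $m=1$.

**Lemma 6** (Realization). *Fix $\eta>0$ and finitely many available functions. There are finitely many admitted types and an $\varepsilon>0$ with the following property. Consider any system with one equation $t_w=G_w(t_u,t_v)$ for each of $n$ nodes $w$, where $u,v\ne w$ and $G_w$ is one of the fixed functions. In polynomial time it can be turned into a game with one group of $O(1)$ agents per node, such that:*

- *the rivals of agents in group $w$ lie in group $w$ or in the groups of the inputs of $w$ that have nonzero coefficients, and this wiring does not depend on the offsets $\theta$;*
- *every $\varepsilon$-equilibrium yields numbers $t_w\in[0,1]$ that satisfy all equations up to an error $\eta$, where $t_w$ is a fixed Lipschitz function of the action of one agent in group $w$.*

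*Proof.* By Lemma 4(a) and the definition of $D$, for each $q\in D$ there is a finite tree of gates, with leaves $tp$ and $0$, whose output is $tq$ for all $t\in[0,1]$. Feed such trees into (8), and set its other inputs to $0$. This gives, for each fixed function $G$, a tree with leaves $tp$, $t'p$ and $0$, and with output $G(t,t')p$. A zero coefficient is represented by a leaf $0$. Let $k$ bound the number of leaves of these trees.

Group $w$ contains $k$ copies of the tree for $G_w$, with one agent per gate. A leaf $t_up$ is the root agent of one of the copies in group $u$. Different leaves of a tree use different copies, so the rivals of each agent are distinct. All copies in group $w$ use the same root agents as leaves.

A leaf $0$ is a new agent with action set $\{0\}$. The blanket assumptions provide such a type for each role. These agents take their rivals from a pool of agents of the same types inside the group. A pool of constant size also supplies distinct rivals to its own members.

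Suppose that every action is within $\delta\le1$ of the agent's model response. Then every action is within $\delta$ of $V$. By Lemma 3 with $C=V^{l-1}$ and Lipschitz continuity, the projections $Px_i$ satisfy the gate equations up to $O(\delta)$. The implied constants depend only on the fixed trees.

The copies in one group have the same inputs up to $O(\delta)$. So the projections of their roots agree up to $O(\delta)$, and they are within $O(\delta)$ of the segment $[0,p]$. Put $t_w=\operatorname{clip}(p^\top x/|p|^2)$, where $x$ is the action of the first root in group $w$. Every root in that group then has projection $t_wp+O(\delta)$. Propagating through one tree gives $t_w=G_w(t_u,t_v)+O(\delta)$. Fix $\delta$ so that this error is at most $\eta$.

It remains to replace model responses by admitted types. Let $g$ in (4) use the row of $J$ at $(x_0,y_0)$. For $\sigma>0$, the cost
$$J_\sigma(x,y)=J(x_0+x,y_0+y)+\big(\sigma c-\nabla_xJ(x_0,y_0)\big)^\top x$$
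is admitted with the action set $\sigma F$. Let $T_\sigma$ be its best response. As $\sigma\to0$,
$$\sigma^{-1}\nabla_xJ_\sigma(\sigma x,\sigma y)\to Hx+By+c$$
uniformly on bounded sets. By (2), $\sigma^{-1}T_\sigma(\sigma y)\to g(y)$ uniformly on bounded sets.

Only finitely many model responses and polytopes occur. Choose one $\sigma$ for which all these errors are at most $\delta/2$ whenever each $y_j$ is within distance $1$ of one of the polytopes. Put $\varepsilon=\sigma\delta/2$. If $x$ is an $\varepsilon$-equilibrium of the game with types $(J_\sigma,\sigma F)$, then $x/\sigma$ is within $\delta$ of the model responses, as required. ∎

*Proof of (ii).* By Lemma 5, the function $G(t)=\operatorname{clip}(\frac12+\alpha(t-\frac12))$ is available for some $\alpha$ with $|\alpha|\ge2$. It sends $[0,\frac14]$ to one endpoint of $[0,1]$, and $[\frac34,1]$ to the other. Apply Lemma 6 with $\eta=\frac14$ to the two systems
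$$t_1=\theta,\qquad t_{w+1}=G(t_w)\quad(1\le w<n),\qquad\theta\in\{0,1\}.$$
The two games have the same wiring and $N=O(n)$ agents, and they differ only in group $1$. By induction on $w$, any $\varepsilon$-equilibria of the two games give values of $t_n$ within $\frac14$ of opposite endpoints. So one agent in group $n$ must act differently in the two games. This agent is at least $n-1$ links away from group $1$, so it cannot distinguish the games in fewer than $n-1$ rounds.

*Proof of (iii).* Apply Assumption 1 to the first input of (8). This replaces $\varphi_1$ by two coefficients $\varphi_1/2$, so we may assume that $\varphi_1$ and $\varphi_2$ are both nonzero. Assumption 1 is not used anywhere else.

By Lemma 5, there are $a,b,c\ge4$ for which the following functions are available:
$$\text{NOR:}\quad t_w=\operatorname{clip}(2-at_u-bt_v),$$
$$\text{PURIFY:}\quad t_v=\operatorname{clip}(ct_u-1),\qquad t_w=\operatorname{clip}(ct_u-2).$$
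Put $\tau=1/(a+b+c)$. Given an instance of Lemma 2, apply Lemma 6 to these equations with $\eta=\tau/2$. From an $\varepsilon$-equilibrium, give node $w$ the value $0$ if $t_w\le\tau$, the value $1$ if $t_w\ge1-\tau$, and $\bot$ otherwise. When the right-hand side of an equation equals $0$ or $1$, its output node receives that value. The margin $\tau/2$ allows the decoding to be done in fixed precision.

For NOR, if $t_u,t_v\le\tau$, the argument of the clip is at least $1$. If either input is at least $1-\tau$, the argument is negative.

For PURIFY, the first right-hand side is $1$ if $ct_u\ge2$, and the second is $0$ if $ct_u\le2$. If $t_u\le\tau$, then $ct_u\le1$ and both are $0$. If $t_u\ge1-\tau$, then $ct_u\ge3$ and both are $1$.

All constraints hold, so the test is hard by Lemma 2. This completes the proof of the theorem. ∎

**Remark 3.** Under the three closure properties, every test that is not hard is solved by Algorithm 1, over any strongly connected digraph. Unless PPAD is solvable in polynomial time, centralized computation does not make any further such test tractable.

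## IV. Applications

### A. Tests That Ignore the Action Sets

Like (1), a test may admit a cost together with every nonempty compact convex set. Blanket Assumption 2 is then automatic, and the classification becomes explicit.

Draw an arc from role $r'$ to role $r$ if some admitted row of role $r$ has $B_j\ne0$ with $r_j=r'$. Let $Z_r$ be the common kernel of all blocks $B_j$ with $r_j=r$. It consists of the directions to which no agent reacts. Let $P$ be the orthogonal projection onto $Z^\perp$.

**Corollary 1.** *Let a test satisfy Blanket Assumption 1 and ignore the action sets. Suppose that its role graph is strongly connected and that some row has two nonzero blocks $B_j$. Then the test is hard unless one of the following holds.*

*(D) There are norms on the spaces $Z_r^\perp$, with duals $\|\cdot\|_*$, such that every row satisfies*
$$w^\top Hw\ \ge\ \|Pw\|\sum_j\|B_j^\top w\|_*\qquad\text{for all }w. \tag{10}$$

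*(S) There are unit vectors $u_r\in E_r$ such that every block of every row has the form $B_j=-b\,u_ru_{r_j}^\top$, with a scalar $b\ge0$ that may depend on the block.*

*In both cases Theorem 1(i) applies, and under (D) all layers are dominant.*

*Proof.* Every role has an incoming and an outgoing arc, so $Z_r\ne E_r$. A segment in direction $w$ has slope
$$A=-ww^\top B/(w^\top Hw). \tag{11}$$
All slopes vanish on $Z$, so $Z$ is invariant and all layers inside it are dominant.

Let $V\supsetneq Z$ be invariant. Then $B_jv\ne0$ for some $v\in V_{r_j}$ and some row, say of role $r$. By (11), $V_r$ contains every $w$ with $w^\top B_jv\ne0$, so $V_r=E_r$. Repeating this along the arcs gives $V=E$. Hence we may choose the chain so that $Q=Z^\perp$ is its top layer.

Take a row with two nonzero blocks, say $B_1$ and $B_2$. For generic $w$, the vectors $Pw$, $B_1^\top w$ and $B_2^\top w$ are nonzero. The segment $[0,w]$ then gives gates (8) with $\varphi_1,\varphi_2\ne0$. So the proof of Theorem 1(iii) applies to the top layer without Assumption 1. It remains to identify when this layer is dominant or supermodular.

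Dominance applied to (11) gives (10). Conversely, assume (10) and let $w=Av\neq0$ for any slope $A$. By (6),
$$w^\top Hw=-\textstyle\sum_jw^\top B_jv_j\le\max_j\|v_j\|\sum_j\|B_j^\top w\|_*.$$
Multiplying by $\|Pw\|$ and using (10) yields $\|Pw\|\le\max_j\|v_j\|$.

Suppose that the layer is supermodular. For a nonzero block $B_j$, choose $v\in K_{r_j}$ with $B_jv\ne0$. By (11), $Pw\in K_r$ for every $w$ in the half-space $w^\top B_jv<0$. Since $K_r$ is closed and pointed and $Q_r\ne0$, the space $Q_r$ must be a line, with $K_r=\mathbb R_+u_r$ for a unit vector $u_r$. Moreover, $-B_jv$ must be a positive multiple of $u_r$. Every role has an incoming arc, so all the spaces $Q_r$ are lines. As $B_j$ vanishes on $Z_{r_j}=u_{r_j}^\perp$, we obtain (S).

Conversely, (S) gives $Q_r=\mathbb Ru_r$ and $u_r^\top A_ju_{r_j}=b\,|U^\top u_r|^2\ge0$. ∎

**Remark 4** (Scalar actions). For one role and scalar actions, (D) reads $H\ge\sum_j|B_j|$, which is the pointwise form of (1). Condition (S) reads $B_j\le0$.

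In both cases the projected-gradient algorithm of [1] converges, provided $0<\alpha_i\le1/\sup H_i$ for its step-sizes. Indeed, the gradient step has derivative $(1-\alpha_iH,\,-\alpha_iB)$. Under (D) it is nonexpansive in the maximum norm, and the argument of [1] applies. Under (S) it preserves order. If all agents start from one profile lying below all the action sets, the iterates increase and are bounded, so they converge to a fixed point, which is a consensus on a NE.

### B. Distributed Verification

It is argued informally in [1] that monotonicity cannot be checked in a distributed way. We prove a precise version, in which agents may communicate before they decide.

In an *anonymous verifier*, each agent starts from a state determined by its cost and by an arbitrary label, its certificate. This state is unchanged by the shifts and linear terms of Blanket Assumption 1, and does not depend on the action set. In each round, an agent computes a new state from its own state and the ordered list of its rivals' states. A game is *accepted* if, for some certificates, every agent eventually reaches an accepting state.

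Rounds, memory and computation are unlimited. Further one-way links can be modeled by rivals on which a cost does not depend. Agents have no trusted identifiers and do not know who listens to them.

**Corollary 2.** *Let an anonymous verifier accept a game $\Gamma$, and give each agent of $\Gamma$ its own role.*

*(a) Suppose that the role graph of $\Gamma$ is strongly connected and that some row has two nonzero blocks $B_j$. Then either $\Gamma$ satisfies (D) or (S), or finding an $\varepsilon$-equilibrium of accepted games is PPAD-hard for some constant $\varepsilon>0$.*

*(b) If some block $B_j$ in $\Gamma$ is nonzero, then the verifier also accepts a game whose pseudo-gradient is not monotone.*

*Proof.* Consider the smallest test that satisfies Blanket Assumption 1, ignores action sets, and admits the cost of agent $i$ for role $i$. In a game that passes, give each agent of role $i$ the certificate of agent $i$ in $\Gamma$. By induction on the rounds, these two agents always have the same state. This is the lifting argument of [16], [17]. So every game that passes is accepted, and (a) follows from Corollary 1.

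For (b), let agent $i$ have a nonzero block $B$ for its rival $j$ at some profile. Choose $v,w$ with $w^\top H_iw+w^\top Bv<0$. Add $k$ copies of agent $i$, with the same rivals and the same action. Enlarge the action sets so that the resulting profile is interior. This game passes the test, so it is accepted.

Consider the direction that equals $v$ for agent $j$, $w$ for the new copies, and $0$ elsewhere. In this direction, the quadratic form of the Jacobian of the pseudo-gradient is
$$v^\top H_jv+k\,(w^\top H_iw+w^\top Bv),$$
which is negative for large $k$. ∎

### C. Sharpness of the Dominance Inequality

Finally, we determine the cost of relaxing (1), up to a constant factor in the accuracy. For $\delta\in(0,1]$, consider scalar agents with action set $[-1,1]$, at most two rivals, and costs
$$J(x,y)=\tfrac12x^2-x\big(\theta+\textstyle\sum_ja_jy_j\big),\qquad\sum_j|a_j|\le1+\delta. \tag{12}$$
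The best response is the projection of the *target* $\theta+\sum_ja_jy_j$ onto $[-1,1]$.

**Proposition 1.** *For games of the form (12), a $2\delta$-equilibrium can be found in $O(\delta^{-2})$ rounds of direct observation. For each fixed $\delta$, finding a $(\delta/8)$-equilibrium is PPAD-hard.*

*Proof.* The map $(T_i)_i/(1+\delta)$ is a self-map of the cube, is nonexpansive in the maximum norm, and is within $\delta$ of $(T_i)_i$. Lemma 1 gives the first claim.

Let $\varepsilon=\delta/8$. In an $\varepsilon$-equilibrium, all actions lie in $[-1-\varepsilon,1+\varepsilon]$. Read an action as $1$ if it is at least $1-\varepsilon$, as $0$ if it is at most $-1+\varepsilon$, and as $\bot$ otherwise.

An agent with target $(1+\delta)y$ and input $y\ge\frac14$ plays at least $\min\{1-\varepsilon,\ y+\delta/8\}$. So a chain of $\lceil6/\delta\rceil$ such agents turns any input of at least $\frac14$ into the value $1$. By symmetry, it turns any input of at most $-\frac14$ into the value $0$.

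Implement NOR by an agent with target $-(1+y_u+y_v)/2$, followed by a chain. Implement PURIFY by two agents with targets $y_u+\frac12$ and $y_u-\frac12$, each followed by a chain. Whenever Lemma 2 prescribes an output value, the corresponding target has the correct sign and magnitude at least $\frac12-\varepsilon$. Also, one of the two PURIFY targets always has magnitude at least $\frac12$. In each case the chain receives an input of magnitude at least $\frac12-2\varepsilon\ge\frac14$. Hence all constraints hold. ∎

## V. Conclusions and Future Work

For smooth games with compact convex action sets, we classified the local tests that satisfy the closure properties of Section II-C. Each is either a cascade of diagonal dominance and supermodularity conditions, or admits a PPAD-hard family of games. Only cascades of dominance conditions allow a number of rounds independent of the size of the network.

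Three cases remain outside the classification. Tests without shift invariance may lead to norms that vary from point to point. Tests restricted to curved action sets, such as balls, violate Blanket Assumption 2. Verifiers with trusted identifiers and two-way links can check joint properties, such as the existence of a potential, and so have further tractable cases.
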